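\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calC}{\mathcal C}

\begin{document}

\title{Super Log-concave Measures with a Given Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B11, 60G30; Secondary 28C20, 49Q22}
\keywords{super log-concave measures, Feldman--H\'ajek theorem, measure
transport, logarithmic Sobolev inequality, F\"ollmer process}

\begin{abstract}
We determine what the first two moments of a $1$-super log-concave measure
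on $\R^\N$ say about its position with respect to the standard Gaussian
measure $\mu$. Fix a mean in $\ell^2$ and an injective covariance $I-A$, where
$A\geq0$ is compact with eigenvalues $\eps_i$. All such measures with these
moments are absolutely continuous with respect to $\mu$ if and only if
$\sum\eps_i/\log(e/\eps_i)<\infty$. All of them are at finite Cameron--Martin
transport distance from $\mu$ if and only if
$\sum\eps_i/\log^2(e/\eps_i)<\infty$. The proofs rest on a dimension free
logarithmic Sobolev inequality for the covariance matrix of a vector field.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
Feldman and H\'ajek showed in 1958 how to decide from the first two moments
whether two Gaussian measures are equivalent (cf.\ \cite{Fel,Haj}). Let $\mu$
be the standard Gaussian measure on $W=\R^\N$, with Cameron--Martin space
$H=\ell^2$. Feyel and \"Ust\"unel \cite{FU} consider two kinds of measures
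which are more log-concave than $\mu$. Those of the first kind have a
log-concave density with respect to $\mu$. Those of the second kind, the
\emph{super log-concave} (s.l.c.) measures, are defined through their finite
dimensional projections and may be singular; we always take their parameter
$\alpha$ equal to $1$. We ask which means and covariances force a measure of
the second kind to be of the first kind. We also ask which ones force it to be
at finite Cameron--Martin transport distance $d_H$ from $\mu$, this being the
hypothesis of the transport theory of \cite{FU-MK}.

Both questions have exact answers. The covariance of an s.l.c.\ measure is
$I-A$ with $0\leq A\leq I$, and we call $A$ its \emph{deficit}. If $A$ is
compact, with eigenvalues $\eps_i$, put
\begin{equation}\label{Sk}
S_k(A)=\sum_i\frac{\eps_i}{\log^k(e/\eps_i)}\,,\qquad k=1,2,
\end{equation}
and put $S_k(A)=\infty$ otherwise. Fix a mean in $H$ and a deficit $A$ with
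$I-A$ injective. We prove in Theorems \ref{transport-thm} and \ref{ac-thm} that
\begin{itemize}
\item all s.l.c.\ measures with these moments are absolutely continuous if and
only if $S_1(A)<\infty$;
\item all of them are at finite distance from $\mu$ if and only if
$S_2(A)<\infty$;
\item for each of these two properties, at least one of the measures has it if
and only if $A$ is Hilbert--Schmidt.
\end{itemize}
For instance, let $\eps_i=i^{-1}(\log i)^\beta$ for large $i$. Absolute
continuity is forced exactly when $\beta<0$, and finite distance exactly when
$\beta<1$, whereas $A$ is of trace class only when $\beta<-1$. The sufficient
conditions come from two inequalities with universal constants, valid for
every s.l.c.\ probability $\rho$ on $\R^n$ with mean $m$ and deficit $A$:
$$
d_H(\rho,\ga)^2\leq |m|^2+C\,S_2(A)\log^2\big(e+S_2(A)\big),\qquad
\Hel(\rho,\ga)^2\leq C\big(|m|^2+S_1(A)\big).
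$$
Here $\ga$ is the standard Gaussian measure and $\Hel$ the Hellinger distance.

It is known that an s.l.c.\ measure with nearly Gaussian variances is close to
a Gaussian in the transport sense; see De Philippis and Figalli \cite{DF} and
Courtade and Fathi \cite{CF} for results of this type. The bound
$d_H(\rho,\ga)^2\leq|m|^2+\tr A$ follows from Harg\'e's convex domination
theorem \cite{Har}, or from the martingale coupling of Eldan, Mikulincer and
Zhai \cite{EMZ}. It covers the trace class case of our second question. The
closest work to the first question is that of De, Nadimpalli and Servedio
\cite{DNS}. When $\rho$ is $\ga$ conditioned on a symmetric convex set, their
convex influences are multiples of the quadratic form of $A$, and they improve
on the trace by the square root of a logarithm. The shape of $S_1$ is that of
Talagrand's inequality on the discrete cube \cite{Tal-R}. We have not found an
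earlier covariance criterion for the absolute continuity of general s.l.c.\
measures, nor one for finite transport distance beyond the trace class.

Since no coordinate system is adapted to a general convex potential, we need a
rotation invariant source for the logarithms. Section 3 provides it: the von
Neumann entropy of the covariance of a vector field is bounded in terms of the
singular values of its derivative. Obtaining a logarithmic gain from an
entropy inequality is an idea of Falik and Samorodnitsky \cite{FS} on the
cube. In Section 4 we apply our inequality to the F\"ollmer drift
(cf.\ \cite{Fol,Leh,ELS}) and derive the two estimates above. In Section 5 we
pass to infinite dimensions and show, with Gaussian measures conditioned on
boxes, that the conditions are necessary.

\section{Preliminaries and notations}
\noindent
The letters $C,c$ denote positive universal constants which may change from
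line to line. We write $\ga$ or $\ga_n$ for the standard Gaussian measure on
$\R^n$, and $G$ for a vector with law $\ga$ independent of everything else.
For a matrix $M$, $\|M\|_p$ is the $\ell^p$ norm of its singular values. For
$\rho=f\ga$ and $\nu=g\ga$ we put
$$
D(\rho)=\int f\log f\,d\ga,\qquad
\Hel(\rho,\nu)^2=\int(\sqrt f-\sqrt g)^2d\ga .
$$
The Hellinger distance of general probabilities is defined in the same way
with any dominating measure, and its square is at most $2$. Recall that
$\Hel(\rho,\ga)^2$ is bounded both by $D(\rho)$ and by $\int|f-1|d\ga$, and
that the translate of $\ga$ by $m$ is at Hellinger distance at most $|m|/2$
from $\ga$. The transport distance is given by
$d_H(\rho,\nu)^2=\inf E|X-Y|_H^2$, the infimum being over all couplings. In
finite dimension $|\cdot|_H$ is the Euclidean norm; on $W$ it is the $\ell^2$
norm, equal to $\infty$ outside $H$.

\begin{definition}[\cite{FU}]
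A probability $\rho$ on $\R^n$ is s.l.c.\ if $e^{|x|^2/2}\rho(dx)$ is a
log-concave measure. A probability on $W$ is s.l.c.\ if, for every $n$, the
law $\rho_n$ of its first $n$ coordinates is s.l.c.
\end{definition}

\noindent
We use the following standard facts. A log-concave probability on $\R^n$ has
convex support and a log-concave density on the affine hull of its support
\cite{Bor}. Hence an s.l.c.\ probability with invertible covariance is $f\ga$
with $f$ log-concave. The s.l.c.\ class is stable under translations, products,
linear maps of norm at most one, conditioning on convex sets and weak limits.
By Caffarelli's theorem \cite{Caf}, an s.l.c.\ probability on $\R^n$ is the
image of $\ga$ under a $1$-Lipschitz map. It therefore satisfies the
Poincar\'e inequality with constant $1$, and its covariance is at most $I$.
Applied to $|w|^2$, where $w$ is a $1$-Lipschitz vector valued map, the
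Poincar\'e inequality gives
\begin{equation}\label{fourth}
E|w|^4\leq (4+E|w|^2)\,E|w|^2 .
\end{equation}
We also need the Maurey--Pisier inequality \cite{Pis}: under $\ga$, for a
locally Lipschitz, integrable $F:\R^n\to\R^N$ and $1\leq p\leq2$,
\begin{equation}\label{MP}
E|F-EF|^p\leq(\pi/2)^p\,E\|\nabla F\|_2^p .
\end{equation}

In \eqref{Sk} a zero eigenvalue contributes zero. The summands increase with
$\eps_i$, so by the min-max principle $S_k$ does not increase when $A$ is
compressed to a subspace.

\section{A logarithmic Sobolev inequality for vector fields}
\noindent
For a bounded Lipschitz map $w:\R^n\to\R^N$, let $q_i(x)$ be the singular
values of $\nabla w(x)$ and put
$$
\mathcal E(w)=\int\sum_iq_i^2\log\Big(e+\frac{|w|}{q_i}\Big)d\ga .
$$
The next lemma says that the derivatives of the small principal components of
$w$ cannot correlate much with the large ones. Norms and scalar products of
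functions are those of $L^2(\ga)$, and $E$ is the expectation under $\ga$.

\begin{lemma}\label{static}
Choose orthonormal coordinates on $\R^N$ in which $E[ww^T]$ is diagonal,
discard the components of $w$ which vanish identically, and write
$w_k=\sqrt{\la_k}\,\varphi_k$ with $(\varphi_k)$ orthonormal. Let
$c_{akj}=\langle\partial_aw_k,\varphi_j\rangle$. Then
$$
\sum_{a,k,j}c_{akj}^2\Big(1+\log^+\frac{\la_j}{\la_k}\Big)\leq C\,\mathcal E(w).
$$
\end{lemma}
\begin{proof}
Let $l_k$ be the integer with $2^{l_k-1}<\la_k\leq2^{l_k}$. For $r\geq1$ let
$Z_r$ be the sum of the $c_{akj}^2$ for which $l_j\geq l_k+r$. Bessel's
inequality gives $\sum c_{akj}^2\leq E\|\nabla w\|_2^2\leq\mathcal E(w)$, and
$\log^+(\la_j/\la_k)\leq1+(l_j-l_k)^+$. So it suffices to prove
$\sum_rZ_r\leq C\mathcal E(w)$.

Put $K_{l,x}=\sum_{j:\,l_j\geq l}\varphi_j(x)\varphi_j$. This is the kernel of
the orthogonal projection onto the span of the $\varphi_j$ with $l_j\geq l$.
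Let $M_r(x)$ be the matrix whose $(k,a)$ entry is
$\langle\partial_aw_k,K_{l_k+r,x}\rangle$. Then
\begin{equation}\label{Zr}
Z_r=E\|M_r\|_2^2=E\tr(M_r^T\nabla w).
\end{equation}
For $\theta\in\R^n$, the adjoint of $\partial_\theta$ is
$\delta_\theta g(z)=(\theta\cdot z)g(z)-\partial_\theta g(z)$, and
$\|\delta_\theta g\|^2=|\theta|^2\|g\|^2+\|\partial_\theta g\|^2$. The $k$-th
component of $M_r(x)\theta$ is
$\sqrt{\la_k}\langle\varphi_k,\delta_\theta K_{l_k+r,x}\rangle$. Applying
Bessel's inequality to each group $\{k:l_k=l\}$, we get
$$
|M_r(x)\theta|^2\leq\sum_{l\in\mathbb Z}2^l
\Big(|\theta|^2\|K_{l+r,x}\|^2+\|\partial_\theta K_{l+r,x}\|^2\Big).
$$
Now $\sum_{l\leq l_j-r}2^l\leq2^{2-r}\la_j$, and orthonormality gives
$$
\|K_{l,x}\|^2=\sum_{l_j\geq l}\varphi_j(x)^2,\qquad
\int\|\partial_aK_{l,x}\|^2d\ga(x)=\sum_{l_j\geq l}\|\partial_a\varphi_j\|^2 .
$$
Hence, with $\kappa_r(x)=2^{1-r/2}|w(x)|$, there are positive semidefinite
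matrices $R_r(x)$ such that
\begin{equation}\label{MM}
M_r^TM_r\leq\kappa_r^2I+R_r,\qquad E\tr R_r\leq2^{2-r}E\|\nabla w\|_2^2 .
\end{equation}

Fix $x$ and let $(\theta_i)$ be an orthonormal basis of right singular vectors
of $\nabla w(x)$. Then $\tr(M_r^T\nabla w)\leq\sum_iq_i|M_r\theta_i|$. If
$q_i\leq\kappa_r$, we bound the $i$-th term by
$\frac12q_i^2+\frac12|M_r\theta_i|^2$. Otherwise we use \eqref{MM} and bound it
by $\kappa_rq_i+q_i(R_r\theta_i\cdot\theta_i)^{1/2}$. From \eqref{Zr} and the
Cauchy--Schwarz inequality,
$$
Z_r\leq\tfrac12Z_r+E\sum_i\min(q_i^2,\kappa_rq_i)+2^{1-r/2}E\|\nabla w\|_2^2 .
$$
It remains to sum over $r$, using
$\sum_{r\geq1}\min(q^2,\kappa_rq)\leq Cq^2\log(e+|w|/q)$.
\end{proof}

\noindent
The left side of the following inequality is the matrix entropy of $vv^T$
(cf.\ \cite{CT}). For $N=1$ it is the entropy in Gross' inequality
\cite{Gross}.

\begin{thm}\label{LSI}
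Let $v:\R^n\to\R^N$ be bounded and Lipschitz, and let $J=\int vv^Td\ga$. Then
$$
\int|v|^2\log|v|^2d\ga-\tr(J\log J)\leq C\,\mathcal E(v),
$$
where $C$ depends neither on $n$ nor on $N$.
\end{thm}
\begin{proof}
Let $\Psi(M)=\tr(M\log M)$. At a diagonal matrix with entries $\la_j>0$, the
second derivative of $\Psi$ in a symmetric direction $F$ is
$\sum_{j,k}F_{jk}^2\,\omega(\la_j,\la_k)$, where
$$
\omega(a,b)=\frac{\log a-\log b}{a-b}=\int_0^\infty\frac{dt}{(a+t)(b+t)} .
$$
The function $\omega$ decreases in each variable, and
$a\,\omega(a,b)\leq1+\log^+(a/b)$.

Let $B$ be a Brownian motion and $J_s(y)=E[(vv^T)(y+\sqrt{1-s}\,G)]$. Apply
It\^o's formula to $\Psi$ and the bounded martingale $J_s(B_s)+\eta I$, use the
monotonicity of $\omega$, and let $\eta\downarrow0$. We find that the left side
of the claimed inequality is at most
$\frac12\int_0^1E[\mathcal I_s(B_s)]ds$, where, in an eigenbasis of $J_s(y)$,
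$$
\mathcal I_s(y)=\sum_{a,j,k}\big(\partial_aJ_s(y)\big)_{jk}^2\,\omega(\la_j,\la_k)
$$
and terms with a vanishing first factor are omitted.

Fix $y$ and $\tau=1-s$, and use the notation of Lemma \ref{static} for
$w(z)=v(y+\sqrt\tau z)$. If $\la_j$ or $\la_k$ is zero, the corresponding
component of $w$ vanishes and so does $(\partial_aJ_s)_{jk}$. Otherwise
$$
(\partial_aJ_s)_{jk}=\tau^{-1/2}\big(\sqrt{\la_j}\,c_{akj}+\sqrt{\la_k}\,c_{ajk}\big).
$$
The lemma gives $\mathcal I_s(y)\leq C\tau^{-1}\mathcal E(w)$. The singular
values of $\nabla w$ are $\sqrt\tau$ times those of $\nabla v$. Averaging over
$y=B_s$, we obtain $E[\mathcal I_s(B_s)]\leq C(1+\log(1/\tau))\mathcal E(v)$,
which is integrable on $(0,1)$.
\end{proof}

\noindent
From now on we fix $p=13/7$. The only reason for this value is the inequality
\begin{equation}\label{young}
q^p\leq g^{-6}q+g\,q^2\qquad(q\geq0,\ g>0),
\end{equation}
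which is checked by separating the cases $q\leq g^{-7}$ and $q>g^{-7}$.

\begin{corollary}\label{key}
Let $\nu$ be an s.l.c.\ probability on $\R^n$, let $\ell>0$, and let $w$ be a
$1$-Lipschitz vector field of class $C^1$. Assume that, under $\nu$, $Ew=0$ and
$E[ww^T]\leq e^{1-\ell}I$. Then
$$
\ell\,E|w|^2\leq C\log\big(e+E|w|^2\big)\,E\|\nabla w\|_p^p .
$$
\end{corollary}
\begin{proof}
The singular values of $\nabla w$ are at most one, so the Poincar\'e inequality
gives $E|w|^2\leq E\|\nabla w\|_p^p$. Hence we may suppose $\ell\geq2$.
Composition with Caffarelli's map does not increase singular values, so it
suffices to treat a $1$-Lipschitz field $w$ under $\nu=\ga$.

Let $v$ be the nearest point projection of $w$ onto the centered ball of radius
$R=(8+2E|w|^2)^{1/2}$. By \eqref{fourth},
$E|v|^2\geq E|w|^2-R^{-2}E|w|^4\geq\frac12E|w|^2$. Moreover
$J=E[vv^T]\leq e^{1-\ell}I$, so
$$
-\tr(J\log J)\geq(\ell-1)E|v|^2\geq\tfrac\ell4E|w|^2 .
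$$
By \eqref{MP},
$$
-E[|v|^2\log|v|^2]\leq CE|v|^p\leq CE|w|^p\leq CE\|\nabla w\|_p^p .
$$
Finally, the singular values of $\nabla v$ are dominated by those of
$\nabla w$, and $q^2\log(e+R/q)\leq C\log(e+R)q^p$ for $q\leq1$. Thus
$\mathcal E(v)\leq C\log(e+R)E\|\nabla w\|_p^p$, and Theorem \ref{LSI}
completes the proof.
\end{proof}

\section{Super log-concave measures in finite dimension}
\noindent
If $X$ has law $\rho$ and $\sigma$ is a scalar or a diagonal matrix with
entries in $(0,1)$, we denote by $\rho^\sigma$ the law of
$(I-\sigma)^{1/2}X+\sigma^{1/2}G$. It is s.l.c.\ when $\rho$ is.

\subsection{The F\"ollmer drift}
Let $\rho=f\ga$ be a centered s.l.c.\ probability. After a rotation its deficit
$A$ is diagonal. Fix numbers $\eps_i\in(0,1]$ with $A_{ii}\leq\eps_i$, and put
$$
L_i=\log(e/\eps_i),\qquad S_k=\sum_i\eps_iL_i^{-k}.
$$
At the end we let $\eps_i$ decrease to $A_{ii}$, so that $S_k\to S_k(A)$.

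We recall the F\"ollmer process (cf.\ \cite{Fol,Leh,ELS,EMZ}). Throughout,
$s\in[0,1)$ and $\tau=1-s$. Let $h_s(x)=Ef(x+\sqrt\tau G)$, and let
$$
dX_s=v_s\,ds+dB_s,\quad X_0=0,\qquad
v_s=\nabla\log h_s(X_s),\qquad Q_s=-\nabla^2\log h_s(X_s).
$$
Then $X_s$ has density $h_s$ with respect to $N(0,sI)$, $X_1$ has law $\rho$,
and $v$ is a martingale with $v_0=0$ and $dv_s=-Q_sdB_s$. By Pr\'ekopa's
theorem $h_s$ is log-concave, so the law of $X_s$ is s.l.c.\ and $Q_s\geq0$.
The conditional covariance of $X_1$ given $X_s$ is $\tau(I-\tau Q_s)$. Hence
$$
0\leq\tau Q_s\leq I .
$$
Put $Y(\tau)=E[v_sv_s^T]$ and $y_i(\tau)=Y_{ii}(\tau)$. We have $Y(1)=0$ and
\begin{equation}\label{Y}
-Y'(\tau)=E[Q_s^2],\qquad E[Q_s]=A+Y(\tau).
\end{equation}
The first identity is the It\^o isometry. The second follows from
$Q_s=v_sv_s^T-(\nabla^2h_s/h_s)(X_s)$ and
$E[(\nabla^2h_s/h_s)(X_s)]=\nabla^2h_0(0)=-A$. Since $\tau Q_s^2\leq Q_s$, the
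matrix $\tau(A+Y(\tau))$ is nondecreasing in $\tau$. Consequently
\begin{equation}\label{mono}
\tau Y(\tau)\leq A,\quad y_i\text{ is nonincreasing},\quad
\tau(\eps_i+y_i(\tau))\text{ is nondecreasing}.
\end{equation}
F\"ollmer's formula reads
\begin{equation}\label{ent}
D(\rho)=\frac12\int_0^1\tr Y\,d\tau,\qquad
D(\rho^r)=\frac12\int_r^1\tr Y\,d\tau\leq\frac{\tr A}2\log\frac1r\quad(0<r<1).
\end{equation}
As in \cite{EMZ}, we couple $\rho$ and $\ga$ by the pair $(X_1,B_1)$. Since
$X_1-B_1=-\int_0^1(1-s)Q_sdB_s$,
\begin{equation}\label{cost}
d_H(\rho,\ga)^2\leq\calC:=E|X_1-B_1|^2=2\int_0^1\tau\tr Y(\tau)\,d\tau .
\end{equation}
As $\tr Y$ is nonincreasing, $\tau^2\tr Y(\tau)\leq\calC$ for every $\tau$.

The next proposition shows that the drift in the $i$-th direction acts mainly
when the remaining time $\tau$ is at most of order $1/L_i$.

\begin{proposition}\label{late}
Let $\Theta\geq\log(e+\calC)$, $K\geq1$ and $k\in\{1,2\}$. Put
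$t_i=K\Theta/L_i$, $g_i(\tau)=(1+\tau/t_i)^{1/2}$ and
$$
U_i=\int_0^1g_i\,\tau^{k-1}y_i\,d\tau,\qquad
U_i^+=\int_0^11_{\{\tau\geq t_i/2\}}\,g_i\,\tau^{k-1}y_i\,d\tau .
$$
Then, with $C$ independent of $K$ and $\Theta$,
$$
\sum_iU_i^+\leq\frac CK\Big(\sum_iU_i+\sum_i\eps_it_i^k\Big).
$$
\end{proposition}
\begin{proof}
Fix $\tau\in(0,1)$ and let $b=\tau Q_s$. For $\ell>0$ let $P$ be the projection
onto the coordinates with $L_i\geq\ell$. Under the law of $X_s$, the field
$w=\tau P\nabla\log h_s$ is centered and $1$-Lipschitz, with derivative $-Pb$.
We have $E|w|^2\leq\calC$, and $E[ww^T]\leq PAP\leq e^{1-\ell}I$ by
\eqref{mono}. Corollary \ref{key} gives
$$
\ell\,\tau^2\sum_{i:\,L_i\geq\ell}y_i(\tau)\leq C\Theta\,E\tr b^p .
$$
For $\ell=2^jK\Theta/\tau$ this becomes
$2^j\tau\sum_{i:\,\tau\geq2^jt_i}y_i\leq CK^{-1}E\tr b^p$. Multiplying by
$2^{-j/2}$ and summing over $j\geq-1$, we get
\begin{equation}\label{weak}
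\sum_{i:\,\tau\geq t_i/2}g_i\,\tau y_i\leq\frac CK\,E\tr b^p .
\end{equation}
By \eqref{young} and the spectral theorem,
$(b^p)_{ii}\leq g_i^{-6}b_{ii}+g_i(b^2)_{ii}$. Hence, by \eqref{Y},
$$
E\tr b^p\leq\sum_i\Big(g_i^{-6}\tau(\eps_i+y_i)+g_i\tau^2(-y_i')\Big).
$$
Insert this in \eqref{weak}, multiply by $\tau^{k-2}$ and integrate over
$(0,1)$. We have $\int_0^\infty g_i^{-6}\tau^{k-1}d\tau=t_i^k/2$ and
$g_i^{-6}\leq g_i$. Since $y_i(1)=0$, Tonelli's theorem gives
$$
\int_0^1g_i\tau^k(-y_i')\,d\tau=\int_0^1(g_i\tau^k)'\,y_i\,d\tau\leq3U_i ,
$$
and the proposition follows.
\end{proof}

\subsection{The transport distance}

\begin{thm}\label{W2}
Every s.l.c.\ probability $\rho$ on $\R^n$, with mean $m$ and deficit $A$,
satisfies
$$
d_H(\rho,\ga)^2\leq|m|^2+C\,S_2(A)\log^2\big(e+S_2(A)\big).
$$
\end{thm}
\begin{proof}
Centering $\rho$ lowers the squared distance by $|m|^2$, so we take $m=0$.
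Replacing $\rho$ by $\rho^r$ and letting $r\to0$, we may suppose that $\rho$
has a density. Use Proposition \ref{late} with $k=2$ and
$\Theta=\log(e+\calC)$. The $U_i$ are finite because $\tau y_i\leq\eps_i$. If
$t_i\leq1$, the last assertion of \eqref{mono} gives
$$
\int_0^{t_i/2}\tau y_i\,d\tau\leq\int_{t_i/2}^{t_i}\tau(\eps_i+y_i)\,d\tau
\leq\eps_it_i^2+U_i^+ .
$$
If $t_i>1$, then $\int_0^1\tau y_i\,d\tau\leq\eps_i\leq\eps_it_i^2$. Since
$g_i\leq2$ on $(0,t_i/2)$, in both cases $U_i\leq3U_i^++2\eps_it_i^2$. For a
large enough universal $K$, the proposition therefore yields
$\sum_iU_i\leq C\sum_i\eps_it_i^2$. By \eqref{cost},
$$
\calC\leq CS_2\log^2(e+\calC).
$$
As $\log^2(e+\calC)\leq C(1+\sqrt\calC)$, we get first $\calC\leq C(1+S_2)^2$
and then
\begin{equation}\label{Cbound}
\calC\leq CS_2\log^2(e+S_2).
\end{equation}
The theorem follows from \eqref{cost} and \eqref{Cbound}.
\end{proof}

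\subsection{The Hellinger distance}
For $k=1$ the preceding argument fails near $\tau=0$, where the bound
$y_i\leq C/\tau$ is not integrable. We shall apply it to a smoothed measure,
and remove the smoothing with the next two lemmas. The first one adapts to
general log-concave densities the combination of inradius and isoperimetry
used for sets in \cite{DNS}.

\begin{lemma}\label{trace}
If $\nu=f\ga$ is s.l.c., with mean $u$ and deficit $A$, then
$\Hel(\nu,\ga)^2\leq C(|u|^2+\tr A)$.
\end{lemma}
\begin{proof}
By the triangle inequality we may take $u=0$, and we may suppose
$T=\tr A\leq1/2$. Replacing $\nu$ by $\nu^r$ and letting $r\to0$, we may also
suppose $f=e^{-V}$ with $V$ smooth and convex and $\nabla V$ Lipschitz. Let $X$
have law $\nu$. Integration by parts gives $E\nabla V(X)=0$ and
$E[X\cdot\nabla V(X)]=T$. The function
$\tilde V(x)=V(x)-V(0)-x\cdot\nabla V(0)$ is convex and nonnegative, and
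$$
E\tilde V(X)\leq E[X\cdot\nabla\tilde V(X)]=T .
$$

Consider the convex set of all barycenters $E[Xg(X)]$, where $0\leq g\leq2$ and
$Eg(X)=1$. By Jensen's inequality, $\tilde V\leq2T$ on this set. For a unit
vector $\theta$, let $Z=X\cdot\theta$ and choose
$g(X)=1+\frac12(\operatorname{sign}Z-E\operatorname{sign}Z)$. This shows that
the support function of the set at $\theta$ is at least $\frac12E|Z|$. Since
$EZ^2\geq1/2$, and $EZ^4\leq5$ by \eqref{fourth}, H\"older's inequality bounds
$E|Z|$ from below. So the set contains the centered ball of some universal
radius $c$.

For $|y|\leq c$, convexity now gives $2T\geq(y-x)\cdot\nabla\tilde V(x)$. Hence
$c|\nabla\tilde V(x)|\leq x\cdot\nabla\tilde V(x)+2T$, and
$E|\nabla\tilde V(X)|\leq3T/c$. Finally
$\nabla V=\nabla\tilde V-E\nabla\tilde V(X)$, so \eqref{MP} with exponent $1$
gives
$$
\Hel(\nu,\ga)^2\leq\int|f-1|d\ga\leq C\int|\nabla f|d\ga=CE|\nabla V(X)|\leq CT.
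\qedhere
$$
\end{proof}

\begin{lemma}\label{local}
Let $\rho=f\ga$ be centered and s.l.c., with deficit $A$, and let $\sigma$ be
diagonal with entries in $(0,1)$. Then
$$
D(\rho^{\sigma/4})+\Hel(\rho,\ga)^2\leq C\big(D(\rho^{\sigma/2})+\tr(\sigma A)\big)<\infty.
$$
\end{lemma}
\begin{proof}
Smoothing decreases $D$, so the entropies of the smoothed measures are finite
by \eqref{ent}. Let $(\xi,Z)$ have density $f(\xi+\sigma^{1/2}Z)$ with respect
to $N(0,I-\sigma)\otimes\ga$. Then $X=\xi+\sigma^{1/2}Z$ has law $\rho$, and the
relative entropy of the law of $\xi$ with respect to $N(0,I-\sigma)$ is
$D(\rho^\sigma)$. The conditional law $\nu_\xi$ of $Z$ given $\xi$ is s.l.c.;
let $u_\xi$ be its mean and $A_\xi$ its deficit. Given $X$, the law of $Z$ is
$N(\sigma^{1/2}X,I-\sigma)$. Thus $E|Z|^2=n-\tr(\sigma A)$, that is,
\begin{equation}\label{Axi}
E\tr A_\xi=\tr(\sigma A)+E|u_\xi|^2 .
\end{equation}

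For $0<r<1$, split the Gaussian reference variable $Z$ into independent parts
of variances $1-r$ and $r$, and integrate out the second. The chain rule for
entropy gives
$$
D(\rho^{r\sigma})=D(\rho^\sigma)+ED(\nu_\xi^{\,r}).
$$
Applying \eqref{ent} to the centered translate of $\nu_\xi$, we get
$$
0\leq D(\nu_\xi^{\,r})-\frac{1-r}2|u_\xi|^2\leq\frac{\tr A_\xi}2\log\frac1r .
$$
The choice $r=1/2$ shows that
$D(\rho^\sigma)+\frac14E|u_\xi|^2\leq D(\rho^{\sigma/2})$. The choice $r=1/4$,
together with \eqref{Axi}, then bounds $D(\rho^{\sigma/4})$ as claimed.

Finally, $\Hel(\rho,\ga)$ is the Hellinger distance between the law of
$(\xi,Z)$ and its reference measure. Passing through the product of the law of
$\xi$ with $\ga$, we obtain
$$
\Hel(\rho,\ga)^2\leq2E\Hel(\nu_\xi,\ga)^2+2D(\rho^\sigma).
$$
Lemma \ref{trace} and \eqref{Axi} complete the proof.
\end{proof}

\begin{thm}\label{Hel}
Every s.l.c.\ probability $\rho$ on $\R^n$, with mean $m$ and deficit $A$,
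satisfies
$$
\Hel(\rho,\ga)^2\leq C\big(|m|^2+S_1(A)\big).
$$
\end{thm}
\begin{proof}
We may take $m=0$ and $A$ diagonal, and we choose $\eps_i$ and $L_i$ as in
Section 4.1. Since $\Hel^2\leq2$, we may suppose that $S_1$ is less than a small
universal constant $c_0<1$. In particular $\rho$ has a density, and
$S_2\leq1$. By \eqref{Cbound} there is a universal $\Theta$ which is admissible
in Proposition \ref{late} whenever $S_2\leq1$. Let $K$ be a large universal
constant, to be fixed below, and put
$$
t_i=K\Theta/L_i,\qquad\sigma_i=Kt_i .
$$
We choose $c_0$ after $K$, so small that all $\sigma_i\leq1/2$. Until $K$ is
fixed, the constants $C$ do not depend on it.

Consider the F\"ollmer process of $\rho'=\rho^{\sigma/4}$, whose deficit is
$(I-\sigma/4)A\leq A$, and use Proposition \ref{late} with $k=1$. By
\eqref{ent}, the $U_i$ are finite and $\sum U_i\leq\sum U_i^++4D(\rho')$. For
large $K$ we get
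\begin{equation}\label{Uplus}
\sum_iU_i^+\leq\frac CK\Big(D(\rho')+\sum_i\eps_it_i\Big).
\end{equation}

We have $\rho^{\sigma/2}=(\rho')^{\sigma'}$ with
$\sigma_i'=\sigma_i/(4-\sigma_i)\geq Kt_i/4$. Extend $B$ to the interval
$[0,2]$ by independent increments, and define an adapted drift $a$ by
$$
a_i(s)=v_{s,i}\,1_{\{s\leq1-t_i/2\}}\quad(s\leq1),\qquad
a_i(s)=\Big(\frac{1-\sigma_i'}{\sigma_i'}\Big)^{1/2}\int_{1-t_i/2}^1v_{r,i}\,dr\quad(s>1).
$$
The map
$\omega\mapsto(I-\sigma')^{1/2}\omega(1)+(\sigma')^{1/2}(\omega(2)-\omega(1))$
sends the Wiener measure to $\ga$. It sends the path $B+\int_0^\cdot a$ to
$(I-\sigma')^{1/2}X_1+(\sigma')^{1/2}(B_2-B_1)$, which has law
$\rho^{\sigma/2}$. For any adapted drift, the relative entropy of the law of
$B+\int_0^\cdot a$ with respect to the Wiener measure is at most
$\frac12E\int|a|^2ds$ (cf.\ \cite{Leh}). By the Cauchy--Schwarz inequality,
$$
D(\rho^{\sigma/2})\leq\frac12\sum_i\Big(\int_{t_i/2}^1y_i\,d\tau
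+\frac{t_i}{2\sigma_i'}\int_0^{t_i/2}y_i\,d\tau\Big)
\leq\frac12\sum_iU_i^++\frac2KD(\rho').
$$
Lemma \ref{local} gives $D(\rho')\leq C(D(\rho^{\sigma/2})+K\sum\eps_it_i)$.
Combining these two bounds with \eqref{Uplus}, we obtain
$$
D(\rho^{\sigma/2})\leq\frac CKD(\rho^{\sigma/2})+C\sum_i\eps_it_i .
$$
Now fix $K\geq2C$, large enough also for \eqref{Uplus}. Then both
$D(\rho^{\sigma/2})$ and $\tr(\sigma A)$ are bounded by a universal multiple of
$S_1$, and Lemma \ref{local} gives the result.
\end{proof}

\section{Infinite dimensional case}
\noindent
For $m\in W$ and an operator $0\leq A\leq I$ on $H$, let $\calS(m,A)$ be the
set of s.l.c.\ probabilities on $W$ with mean $m$ and covariance $I-A$. Every
s.l.c.\ probability belongs to one of these sets, and each of them contains
the Gaussian measure $N(m,I-A)$. A translation by an element of $H$ affects
neither absolute continuity nor the finiteness of $d_H(\cdot,\mu)$. So we may
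take $m=0$ whenever $m\in H$. The following measures are extremal for both of
our problems.

\begin{proposition}\label{box}
If $A$ is compact, there is $\rho\in\calS(0,A)$ such that
$d_H(\rho,\mu)^2\geq cS_2(A)$, and such that $\rho$ is singular to $\mu$ if
$S_1(A)=\infty$.
\end{proposition}
\begin{proof}
Let $\xi$ be a standard normal variable with density $\phi$, and put
$\pi(R)=P(|\xi|>R)$. Conditioned on $|\xi|\leq R$, it has variance $1-\eps(R)$,
where $\eps(R)=2R\phi(R)/(1-\pi(R))$. This function extends continuously to
$[0,\infty]$, with $\eps(0)=1$ and $\eps(\infty)=0$. As $R\to\infty$,
$$
\eps(R)\sim R^2\pi(R),\qquad\log\frac e{\eps(R)}\sim\frac{R^2}2,\qquad
E\big[((|\xi|-R)^+)^2\big]\sim\frac{2\pi(R)}{R^2}.
$$
Hence, for every $R$,
\begin{equation}\label{1d}
\pi(R)\geq\frac{c\,\eps(R)}{\log(e/\eps(R))},\qquad
E\big[((|\xi|-R)^+)^2\big]\geq\frac{c\,\eps(R)}{\log^2(e/\eps(R))}.
\end{equation}

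Let $(h_i)$ be an orthonormal basis of $H$ with $Ah_i=\eps_ih_i$, and choose
$R_i$ with $\eps(R_i)=\eps_i$. Let $Z_i$ be independent standard normal
variables conditioned on $[-R_i,R_i]$, with $Z_i=0$ if $R_i=0$. The series
$\sum Z_ih_i$ converges in $L^2$ in each coordinate. By the stability
properties of Section 2, its law $\rho$ belongs to $\calS(0,A)$.

The sums $\sum_{j\leq n}(h_i)_jx_j$ converge in $L^2(\rho+\mu)$. Let
$\delta h_i(x)$ be their limit along a subsequence which converges almost
everywhere. The sequence $(\delta h_i)$ has the law of $(Z_i)$ under $\rho$,
and is independent standard normal under $\mu$. The set
$\{|\delta h_i|\leq R_i\text{ for all }i\}$ thus carries $\rho$ and has
$\mu$-measure $\prod(1-\pi(R_i))$. By \eqref{1d} this product is zero if
$S_1(A)=\infty$. If $(x,y)$ is a coupling of $\rho$ and $\mu$ with finite cost,
then almost surely
$$
|x-y|_H^2=\sum_i\big(\delta h_i(x)-\delta h_i(y)\big)^2
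\geq\sum_i\big((|\delta h_i(y)|-R_i)^+\big)^2,
$$
and \eqref{1d} gives the bound on $d_H$.
\end{proof}

\subsection{The transport case}

\begin{thm}\label{transport-thm}
Let $m\in W$ and $0\leq A\leq I$.
\begin{enumerate}
\item Some $\rho\in\calS(m,A)$ satisfies $d_H(\rho,\mu)<\infty$ if and only if
$m\in H$ and $A$ is Hilbert--Schmidt.
\item Every $\rho\in\calS(m,A)$ satisfies $d_H(\rho,\mu)<\infty$ if and only if
$m\in H$ and $S_2(A)<\infty$. In this case
$$
d_H(\rho,\mu)^2\leq|m|_H^2+CS_2(A)\log^2\big(e+S_2(A)\big).
$$
\end{enumerate}
\end{thm}
\begin{proof}
We have $d_H(\rho,\mu)=\sup_nd_H(\rho_n,\ga_n)$. Indeed, a coupling on $W$
projects to a coupling on $\R^n$. Conversely, optimal couplings of the
projections extend to couplings of $\rho$ and $\mu$. These form a tight
sequence, and by lower semicontinuity the cost of a limit point is at most the
supremum of the finite dimensional costs.

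Let $m_n$ and $A_n$ be the mean and deficit of $\rho_n$, so that $A_n$ is a
compression of $A$. Comparing means and standard deviations in an eigenbasis
of $A_n$, and using $1-\sqrt{1-\eps}\geq\eps/2$, we get
$$
d_H(\rho_n,\ga_n)^2\geq|m_n|^2+\tfrac14\|A_n\|_2^2 .
$$
This proves the necessity in (1). For the sufficiency, take an orthonormal
eigenbasis $(h_i)$ of $A$ and independent standard normal $\xi_i$, and couple
$m+\sum\sqrt{1-\eps_i}\,\xi_ih_i$ with $\sum\xi_ih_i$.

The sufficiency and the estimate in (2) follow from Theorem \ref{W2} and
$S_2(A_n)\leq S_2(A)$. The necessity follows from (1) and Proposition
\ref{box}.
\end{proof}

\noindent
By \cite{FU-MK}, every probability at finite distance from $\mu$ is the image
of $\mu$ under a map $I_W+\nabla\varphi$, with $\varphi$ a $1$-convex element
of the Gaussian Sobolev space $\mathbb D_{2,1}$. Hence we have

\begin{corollary}
Every s.l.c.\ probability on $W$ with mean in $H$ and $S_2(A)<\infty$ is the
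image of $\mu$ under such a map.
\end{corollary}

\subsection{Absolute continuity}
Let $\rho$ be an s.l.c.\ probability on $W$ whose projections have invertible
covariances. Let $f_n$ be an everywhere log-concave version of
$d\rho_n/d\ga_n$, regarded as a function on $W$, and put $f=\liminf f_n$. By
the martingale description of the Lebesgue decomposition, $f>0$ $\rho$-almost
surely, the absolutely continuous part of $\rho$ is $f\mu$, and the singular
part is the restriction of $\rho$ to $\{f=\infty\}$.

We use the Pr\'ekopa--Leindler property in the following form
(cf.\ \cite{Bor} and \cite[Section 4]{FU}). If a probability $\nu$ on $W$ has
log-concave projections, $0<\la<1$, and the Borel sets $B_0,B_1,B$ satisfy
$(1-\la)B_0+\la B_1\subset B$, then
$\nu(B)\geq\nu(B_0)^{1-\la}\nu(B_1)^\la$.

\begin{lemma}\label{dich}
Such a measure $\rho$ is either singular or absolutely continuous with respect
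to $\mu$. In the second case $d_H(\rho,\mu)<\infty$.
\end{lemma}
\begin{proof}
Let $B=\{f=\infty\}$. Since the $f_n$ are log-concave,
$\frac12\{f>0\}+\frac12B\subset B$. Thus $\rho(B)\geq\rho(B)^{1/2}$, and
$\rho(B)$ is $0$ or $1$.

Suppose $\rho=f\mu$. The Pr\'ekopa--Leindler property of $\mu$ shows that
$t\mapsto e^t\mu(f>e^t)$ is log-concave on $\R$. Its integral is one, so it has
a finite first moment, and therefore $\int f\log f\,d\mu<\infty$. Talagrand's
inequality $d_H(\rho,\mu)^2\leq2\int f\log f\,d\mu$ (cf.\ \cite{Tal-T,FU-MK})
completes the proof.
\end{proof}

\noindent
Theorem \ref{Hel} is informative only when $S_1$ is small, so it will control
all but finitely many coordinates. The next lemma restores the remaining ones.

\begin{lemma}\label{one}
Let $\rho$ be a centered s.l.c.\ probability on $W$ with covariance at least
$\eta I$, for some $\eta>0$. Write the points of $W$ as $(x,y)$, where $x$ is
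the first coordinate. If the law of $y$ is absolutely continuous with respect
to $\mu$, then so is $\rho$.
\end{lemma}
\begin{proof}
The conditional law of $x$ given $y$ is almost surely the weak limit of its
conditional laws given $y_1,\ldots,y_N$. So it is log-concave, and hence it is
either absolutely continuous or a Dirac mass. If the first case has positive
probability, then $\rho$ is not singular and Lemma \ref{dich} applies. It
remains to exclude that $x$ is almost surely a function of $y$.

Suppose it is. The laws $\rho_\pm$ of $y$ conditioned on $\pm x>0$ are then
mutually singular. They are s.l.c.\ and absolutely continuous. Let $K_\pm$ be
the sets where their densities, defined as lower limits as above, are
positive. These are convex Borel sets with $\mu(K_\pm)>0$ and
$\mu(K_+\cap K_-)=0$. For $z\in W$ put
$$
K_\pm^{N,z}=\{y:\ (y_1,\ldots,y_N,z_{N+1},z_{N+2},\ldots)\in K_\pm\}.
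$$
By Fubini's theorem, $\mu(K_+^{N,z}\cap K_-^{N,z})=0$ for almost every $z$.
Approximating $K_\pm$ by cylindrical sets, we see that
$\int\mu(K_\pm\triangle K_\pm^{N,z})\,d\mu(z)\to0$. Choosing $z$ suitably for
each $N$, we obtain convex cylindrical sets $K^N_\pm$ with negligible
intersection and $\mu(K_\pm\triangle K_\pm^N)\to0$.

For large $N$ their bases in $\R^N$ have nonempty, disjoint interiors. So there
are a unit vector $\theta_N\in\R^N$ and a number $c_N$ such that
$\pm(\theta_N\cdot y-c_N)\geq0$ on $K_\pm^N$. The sequence $(c_N)$ is bounded,
because $\mu(K_\pm)>0$. Since $\rho_\pm\ll\mu$, we have $\rho_\pm(K_\pm^N)\to1$,
and therefore
$$
\rho\big(x\,(\theta_N\cdot y-c_N)<0\big)\to0 .
$$
The vectors $(x,\theta_N\cdot y-c_N)$ are log-concave, with bounded fourth
moments and covariances at least $\eta I$. A weak limit point of their laws is
a log-concave probability on $\R^2$ with invertible covariance, carried by
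$\{(a,b):ab\geq0\}$. Its support is convex with nonempty interior, so it lies
in a single quadrant. This is impossible, since its first coordinate is
centered and not constant.
\end{proof}

\begin{thm}\label{ac-thm}
Let $m\in W$ and $0\leq A\leq I$, and assume that $I-A$ is injective.
\begin{enumerate}
\item Some $\rho\in\calS(m,A)$ is absolutely continuous with respect to $\mu$
if and only if $m\in H$ and $A$ is Hilbert--Schmidt.
\item Every $\rho\in\calS(m,A)$ is absolutely continuous with respect to $\mu$
if and only if $m\in H$ and $S_1(A)<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
The necessity in (1) follows from Lemma \ref{dich} and Theorem
\ref{transport-thm}. The sufficiency is the Feldman--H\'ajek theorem for
$N(m,I-A)$. The necessity in (2) follows from (1) and Proposition \ref{box}.

Let now $S_1(A)<\infty$ and $\rho\in\calS(0,A)$. Denote by $\rho^{(n)}$ the law
of $(x_j)_{j>n}$. It is an s.l.c.\ probability on $W$, and its deficit
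$A^{(n)}$ is a compression of $A$. Since $A$ is compact, the operator norm
$\|A^{(n)}\|$ tends to zero. With eigenvalues in decreasing order, the $i$-th
eigenvalue of $A^{(n)}$ is at most $\min(\eps_i,\|A^{(n)}\|)$. Thus
$S_1(A^{(n)})\to0$ by dominated convergence.

By Theorem \ref{Hel} we can fix $n$ such that the densities $f_N$ of all the
projections of $\rho^{(n)}$ satisfy $\int\sqrt{f_N}\,d\mu\geq1/2$. The sequence
$(\sqrt{f_N})$ is bounded in $L^2(\mu)$ and converges almost surely, so its
limit is not zero. Hence $\rho^{(n)}$ is not singular, and it is absolutely
continuous by Lemma \ref{dich}. Finally, $A$ is compact and $I-A$ is injective,
so $I-A\geq\eta I$ for some $\eta>0$. Applying Lemma \ref{one} successively to
$\rho^{(n-1)},\ldots,\rho^{(0)}=\rho$ completes the proof.
\end{proof}

\begin{remark}
The sufficient conditions in part (2) of Theorems \ref{transport-thm} and
\ref{ac-thm} hold on any abstract Wiener space. There the definition of
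\cite{FU} requires that $\pi_nx\to x$ almost surely, $\pi_n$ being the
projections attached to a basis of $H$. The coordinate map into $\R^\N$ is then
injective on a Borel set which carries both $\rho$ and $\mu$. After a dilation,
the results apply to $\alpha$-s.l.c.\ measures with $\alpha>0$, the reference
measure being the Gaussian with covariance $\alpha^{-1}I$.
\end{remark}

\begin{remark}
The finite dimensional versions of the boxes of Proposition \ref{box} show
that, for centered measures and every deficit $A$, Theorem \ref{Hel} is optimal
up to the constant when $S_1(A)\leq1$, and Theorem \ref{W2} when
$S_2(A)\leq1$. We do not know whether the factor $\log^2(e+S_2(A))$ is needed
for large $S_2(A)$. It plays no role in the two classifications.
\end{remark}

\end{document}
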